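# Learning Differentially Private Log-Linear Language Models: A Nearly Tight Trade-off between Privacy and Context Length

Claude

*Autonomous unpublished manuscript*

## Abstract

A differentially private language model must protect training examples that span many tokens. For convex models with $d$ parameters and examples of $N$ tokens, standard private training adds about $dN/\epsilon$ nats to the log-loss of the corpus. Known methods that replace $N$ by $\sqrt N$ assume that the parts of an example are independent, which fails for text. We show that this assumption can be dropped if the released model learns from its context.

For every log-linear family with bounded features and every corpus, we privately train a model whose expected loss is within $\tilde O(dN/(\epsilon\sqrt M))$ nats of the best member of the family with $d$ bounded weights. The model needs only $M\le N$ additional tokens of context. We prove that this trade-off is optimal up to logarithmic factors for a bigram family, when $d\ge N$, $\epsilon\le1$, $\delta$ is polynomially small and the corpus is large enough. The lower bound covers every training algorithm and architecture, including recurrent models with a bounded state. For arbitrary finite model classes we obtain the same $\sqrt N$ saving, but only on well-specified data and under a weaker, average-case notion of privacy.

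## 1 Introduction

Language models are routinely trained on text that must remain confidential, such as clinical notes. Differential privacy limits what a trained model reveals about any one training example, at some cost in accuracy. An example here is a long sequence: a paragraph, a document, or everything written about one patient. The cost of privacy grows with its length $N$, and the rate of this growth determines how much data is needed.

Hoory et al. (2021) met this issue when pre-training a private BERT model. To learn its vocabulary they count each distinct word once per example, which lowers the required noise from order $N$ to order $\sqrt N$. They note that discarding repetitions may cost utility. To learn the weights they clip the gradient of each example, which also discards information. This raises a question about the whole pipeline: can the language model itself be learned at the $\sqrt N$ rate, with no loss from what is discarded?

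If the tokens of an example were independent, their gradients would mostly cancel, and the saving would follow from known results on user-level privacy (Section 2.1). Text does not behave this way. A word that has appeared in a document is likely to appear again (Church, 2000), and whole passages may be copied. The gradients of one example can therefore point in one direction and sum to a vector of length of order $N$.

In this work we answer the question for log-linear language models, which include softmax $n$-gram models and linear heads on a frozen network. The answer depends on how much context the *released* model can read. With $d$ parameters and a context window of $W\le N$ tokens, the optimal worst-case excess loss on the corpus is

$$\tilde\Theta\left(\frac{dN}{\epsilon\sqrt W}\right).$$

Corollary 1 states this for bigram families, with $d\ge N>1000$, $\epsilon\le1$, $0<\delta\le(\epsilon/3N)^2$ and at least $d/(\epsilon\sqrt W)$ examples. The upper bound (Theorem 1) holds for all log-linear families with bounded features. The lower bound (Theorem 3) holds for any model with comparable memory, whatever its size or architecture.

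A long context therefore reduces the cost of privacy even when the goal is only to match a bigram model. With full context, $\tilde O(d/(\epsilon\alpha\sqrt N))$ examples suffice for an excess of $\alpha$ nats per token. For long examples this is far fewer than the number of parameters.

The main obstacle is the bias caused by clipping gradients far below their worst-case norm. We remove it by giving the model an in-context update (Section 3.2). If the gradients along a segment of text sum to a long vector, then the later ones were predictable from the earlier ones. The update turns this predictability into a gain in log-loss, and on every sequence the gain covers whatever clipping removes, up to an arbitrarily small additive term.

Our differential privacy results use convexity, so they do not cover the training of all layers of a transformer. Appendix B gives a partial result for arbitrary model classes.

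## 2 Previous Work

Our argument connects private optimization with models that adapt while they read. We review both, and indicate which tools we borrow.

### 2.1 Training Private Models on Long Examples

We use the standard notion of differential privacy (DP; Dwork et al., 2006; Dwork and Roth, 2014).

**Definition 1** ($(\epsilon,\delta)$-DP). *A randomized algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if*
$$\Pr[\mathcal A(D)\in E]\le e^\epsilon\Pr[\mathcal A(D')\in E]+\delta$$
*for every event $E$ and all corpora $D,D'$ that differ by the replacement of one example.*

The usual training method, DP-SGD (Abadi et al., 2016), clips per-example gradients and adds Gaussian noise. Clipping can bias the result even in convex problems (Chen et al., 2020; Song et al., 2021). If each example is treated as one $N$-Lipschitz convex loss, the bounds of Bassily et al. (2014) give a total excess loss of $\tilde O(dN/\epsilon)$ for $d$ bounded parameters.

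Work on user-level privacy saves a factor of $\sqrt N$ when each user holds $N$ items (Levy et al., 2021; Ghazi et al., 2023; Asi and Liu, 2023; Lowy, 2026). These results assume that all items are drawn independently from one distribution, or from nearly identical ones. To our knowledge, no such saving was known for arbitrary sequences, and no lower bound related the cost of private training to the context of the released model.

Our lower bound descends from the fingerprinting method (Bun et al., 2014) and its formulation through score functions (Cai et al., 2023). We duplicate examples to capture the dependence on $\delta$, following Steinke and Ullman (2016). We pass from Fisher information to mutual information by a log-Sobolev inequality, as in Aras et al. (2019).

### 2.2 Adapting Language Models to Their Context

Cache models (Kuhn and De Mori, 1990) and dynamic evaluation (Krause et al., 2018) adapt a language model to the document being read. Our update comes from parameter-free online learning (McMahan and Orabona, 2014; Orabona and Pál, 2016), with the hyperbolic cosine potential of Pinelis (1994). The principle that a forecaster can force its errors to cancel on any sequence is known as defensive forecasting (Vovk et al., 2005).

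Closest to our algorithm is the non-private method of Denevi et al. (2020), which learns a shared starting point for a parameter-free learner. Private versions of shared and personalized models are studied by Zhou and Bassily (2022) and Bietti et al. (2022), for users whose own samples are independent. Bietti et al. show that personalization helps by trading private global learning for local learning. Our contribution is that adaptation compensates for clipping at the square-root scale on every sequence, and that the resulting rate is nearly optimal for every amount of memory.

Private in-context learning (e.g., Romijnders et al., 2026) addresses a different problem, in which the prompt itself is the protected data.

## 3 Training Differentially Private Adaptive Language Models

We first define the task, then construct the in-context update, and finally train its starting point privately. Logarithms are natural unless marked otherwise, and $\|\cdot\|$ is the Euclidean norm. The notations $\tilde O$ and $\tilde\Theta$ hide logarithmic factors. Standard facts are collected in Appendix A.

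### 3.1 Problem Formulation

Let $\Sigma$ be a finite vocabulary. A corpus $D=(x^1,\dots,x^n)$ consists of $n$ examples in $\Sigma^N$. A language model $Q$ gives a next-token distribution $Q(\cdot\mid c)$ for every prefix $c$. Its loss on an example is
$$L(Q;x)=-\sum_{t=1}^N\log Q(x_t\mid x_{<t}).$$

A *log-linear family* is specified by a public base model $q$ and public features $\phi(c,y)\in\mathbb R^F$, normalized so that $\|\phi(c,y)-\phi(c,y')\|\le1$ for all $c,y,y'$. Its members are
$$p_\theta(y\mid c)\propto q(y\mid c)\exp\langle\theta,\phi(c,y)\rangle .$$
For instance, $q$ may be a publicly pre-trained transformer and $\phi$ may be built from its representations. Whenever we compare losses, we consider only examples to which $q$ gives positive probability.

The token loss $\ell_t(\theta)=-\log p_\theta(x_t\mid x_{<t})$ is convex. Its gradient
$$\nabla\ell_t(\theta)=\mathbb E_{y\sim p_\theta(\cdot\mid x_{<t})}\big[\phi(x_{<t},y)-\phi(x_{<t},x_t)\big]$$
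has norm at most 1, and this formula is defined for every $x\in\Sigma^N$.

We compete with $\Theta_d=\{\theta:\|\theta\|_1\le d\}$. This set contains every model with at most $d$ non-zero weights, each of magnitude at most 1. The *excess loss* of a training algorithm $\mathcal A$ is
$$\mathrm{Exc}(\mathcal A,D)=\mathbb E\sum_{i=1}^nL(\mathcal A(D);x^i)-\min_{u\in\Theta_d}\sum_{i=1}^nL(p_u;x^i).$$
Without privacy it can be made zero. The output of $\mathcal A$ need not belong to the family, and we measure how much of its input it can use.

**Definition 2** (Window and memory). *A model $Q$ has window $W$ if $Q(\cdot\mid c)$ depends only on the length of $c$ and its last $W$ tokens. It uses $S$ bits of memory if there are a fixed initial state $s_0$ and maps $U_t,Q_t$ such that*
$$s_t=U_t(s_{t-1},x_t)\in\{0,1\}^S,\qquad Q(\cdot\mid x_{<t})=Q_t(\cdot\mid s_{t-1}).$$

The maps are arbitrary, so the number of weights is not restricted. A model with window $W$ uses at most $W\lceil\log_2|\Sigma|\rceil$ bits. A family has *order* $r$ if $q$ and $\phi$ depend on the prefix only through its length and last $r$ tokens. We call families of order 1 bigram families.

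### 3.2 Constructing an in-context update

Fix a segment length $M\le N$, a radius $R>0$ and a tolerance $0<\zeta\le R/2$. Set
$$b=\lceil N/M\rceil,\qquad C=\sqrt{2M\log(RM/\zeta)},\qquad\lambda=C/M.$$
Note that $C>1$. Write $\mathrm{clip}(v)=v/\max(1,\|v\|/C)$.

We cut each example into $b$ segments of $M$ positions, padding the last with positions whose loss is identically zero. Given $\theta$, the *adaptive model* $Q_\theta$ treats each segment as follows. It starts from $v_0=0$, and at the $j$-th position of the segment, whose token loss we denote by $\ell_j$, it takes three steps:

1. Set $w_j=0$ if $v_{j-1}=0$, and otherwise
$$w_j=-\,\frac{\zeta\,\tanh\lambda\,\sinh(\lambda\|v_{j-1}\|)}{(\cosh\lambda)^{j-1}}\cdot\frac{v_{j-1}}{\|v_{j-1}\|}.$$
2. Predict the next token with $p_{\theta+w_j}$.
3. After reading the token, set $g_j=\nabla\ell_j(\theta+w_j)$ and $v_j=v_{j-1}+g_j$.

The shift $w_j$ depends only on earlier tokens, so $Q_\theta$ is a language model. If the family has order $r$, then $Q_\theta$ has window $M+r$. If $M=1$, then $Q_\theta=p_\theta$.

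Let $V(x;\theta)$ be the sum of $\mathrm{clip}(v_M)$ over the $b$ segments of $x$. Then $\|V(x;\theta)\|\le bC=\tilde O(N/\sqrt M)$, whereas an ordinary gradient can have norm of order $N$. Nevertheless, $V$ bounds the loss in the way a true gradient would.

**Lemma 1.** *For every example $x$ and all $\theta,u$ with $\|\theta-u\|\le R$,*
$$L(Q_\theta;x)-L(p_u;x)\le\langle V(x;\theta),\,\theta-u\rangle+b\zeta .$$

*Proof.* It suffices to treat one segment and then sum. Define the potential
$$\Phi_j=\zeta\cosh(\lambda\|v_j\|)/(\cosh\lambda)^j.$$

Fix $j$ and put $s=\|v_{j-1}\|$. Let $a=\langle g_j,v_{j-1}\rangle/s\in[-1,1]$, with $a=0$ if $s=0$. Then
$$\|v_j\|^2\le s^2+2sa+1=\tfrac{1+a}2(s+1)^2+\tfrac{1-a}2(s-1)^2 .$$
The function $y\mapsto\cosh(\lambda\sqrt y)$ is a power series with non-negative coefficients, so it is increasing and convex on $y\ge0$. Hence
$$\begin{aligned}\cosh(\lambda\|v_j\|)&\le\tfrac{1+a}2\cosh(\lambda s+\lambda)+\tfrac{1-a}2\cosh(\lambda s-\lambda)\\&=\cosh(\lambda s)\cosh\lambda+a\sinh(\lambda s)\sinh\lambda .\end{aligned}$$
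Multiplying by $\zeta/(\cosh\lambda)^j$ gives $\Phi_j\le\Phi_{j-1}-\langle g_j,w_j\rangle$. Since $\Phi_0=\zeta$,
$$\sum_{j=1}^M\langle g_j,w_j\rangle\le\zeta-\Phi_M.\tag{1}$$

Next we compare $\Phi_M$ with the part of $v_M$ that clipping removes. We use $\cosh y\ge e^y/2$, $\cosh\lambda\le e^{\lambda^2/2}$ and $\lambda C-M\lambda^2/2=\log(RM/\zeta)$. These give
$$\Phi_M\ge\frac\zeta2\,e^{\lambda\|v_M\|-M\lambda^2/2}=\frac{RM}2\,e^{\lambda(\|v_M\|-C)} .$$
Since $e^y\ge2\max(y,0)$ and $M\lambda=C>1$,
$$\Phi_M\ge R\max(\|v_M\|-C,\,0)=R\,\|v_M-\mathrm{clip}(v_M)\|.\tag{2}$$

Finally, we apply convexity, then (1), then (2) with the Cauchy–Schwarz inequality:
$$\begin{aligned}\sum_j\big(\ell_j(\theta+w_j)-\ell_j(u)\big)&\le\sum_j\langle g_j,\theta+w_j-u\rangle\\&\le\langle v_M,\theta-u\rangle+\zeta-\Phi_M\\&\le\langle\mathrm{clip}(v_M),\theta-u\rangle+\zeta .\qquad\square\end{aligned}$$

### 3.3 Training the model privately

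We now learn $\theta$ from noisy sums of the vectors $V(x^i;\theta)$. We use exponentiated gradient steps (Kivinen and Warmuth, 1997), a form of private mirror descent (Talwar et al., 2014), so that unused features cost only a logarithmic factor.

Take $R=2d$ and $\zeta=d/n$, which gives $C=\sqrt{2M\log(2nM)}$. Set
$$T=n^2,\qquad\sigma=\frac{4\sqrt{T\log(1/\delta)}}\epsilon,\qquad\eta=\frac1{\sigma bC}\sqrt{\frac{\log(2F)}T}.$$
Let $e_1,\dots,e_{2F}$ be the standard basis vectors and their negatives, and let $\pi_1$ be uniform on $\{1,\dots,2F\}$. For $s=1,\dots,T$:

1. Set $\theta_s=d\sum_a\pi_s(a)e_a$.
2. Compute $G_s=\sum_iV(x^i;\theta_s)$ and $\tilde G_s=G_s+\mathcal N(0,\sigma^2b^2C^2I)$.
3. Set $\pi_{s+1}(a)\propto\pi_s(a)\exp(-\eta\langle\tilde G_s,e_a\rangle)$.

The algorithm releases $Q_{\theta_s}$ for a uniformly random $s\le T$. It evaluates $n^3N$ token gradients.

**Theorem 1.** *Let $0<\epsilon\le1$, $0<\delta\le1/e$ and $1\le M\le N$. For every log-linear family, the above algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP, and for every corpus $D$,*
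$$\mathrm{Exc}(\mathcal A,D)\le26\,\frac{dN}{\epsilon\sqrt M}\sqrt{\log(1/\delta)\,\log(2F)\,\log(2nM)} .$$
*If the family has order $r$, the released model has window $M+r$.*

*Proof.* Given the earlier noisy sums, replacing one example changes $G_s$ by at most $2bC$ in norm. Fact A.1 therefore applies with $\rho=2T/\sigma^2=\epsilon^2/(8\log(1/\delta))$. We have
$$\rho+2\sqrt{\rho\log(1/\delta)}\le\epsilon/8+\epsilon/\sqrt2<\epsilon.$$
The output is obtained from $\tilde G_1,\dots,\tilde G_T$ by post-processing, which proves privacy.

For the loss, fix $u\in\Theta_d$ and define
$$Z_s=\frac1{2F}\sum_a\exp\Big(-\eta\sum_{s'<s}\langle\tilde G_{s'},e_a\rangle\Big).$$
Then $Z_1=1$ and $Z_{s+1}/Z_s=\sum_a\pi_s(a)e^{-\eta\langle\tilde G_s,e_a\rangle}$.

Condition on the first $s-1$ steps. Apply Jensen's inequality to the Gaussian noise, and Hoeffding's lemma to $\langle G_s,e_a\rangle\in[-nbC,nbC]$ with $a\sim\pi_s$. Since $n\le\sigma$,
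$$\mathbb E\log\frac{Z_{s+1}}{Z_s}\le-\frac\eta d\langle G_s,\theta_s\rangle+\frac{\eta^2b^2C^2(n^2+\sigma^2)}2\le-\frac\eta d\langle G_s,\theta_s\rangle+\frac{\log(2F)}T .$$
The vector $u/d$ is a convex combination of the $e_a$, so
$$\log Z_{T+1}\ge-\log(2F)-\frac\eta d\sum_s\langle\tilde G_s,u\rangle .$$
The noise has mean zero. Taking expectations and combining the last two displays gives
$$\frac1T\,\mathbb E\sum_s\langle G_s,\theta_s-u\rangle\le\frac{2d\log(2F)}{\eta T}=\frac{8dbC}\epsilon\sqrt{\log(2F)\log(1/\delta)} .\tag{3}$$

Both $\theta_s$ and $u$ lie in $\Theta_d$, so $\|\theta_s-u\|\le R$. Summing Lemma 1 over the corpus and averaging over $s$ bounds the excess loss by the right side of (3) plus $nb\zeta=bd$.

Let $\Lambda$ denote the square root in the statement, and note that $\Lambda\ge\log2$. Since $b\le2N/M$, the two terms are at most $16\sqrt2$ and $2/\log2$ times $dN\Lambda/(\epsilon\sqrt M)$. These constants sum to less than 26. $\square$

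**Selecting the vocabulary.** Suppose there is one indicator feature for every phrase of at most $r+1$ tokens, scaled by $1/\sqrt{2(r+1)}$. Then $\log F=O((r+1)\log|\Sigma|)$. For fixed $r$ and $M=N$, Theorem 1 competes with every model that gives bounded weights to some $d$ phrases, at a cost of $\tilde O(\sqrt N/\epsilon)$ nats per phrase. The phrases need not be known in advance, although the running time grows with $F$. The $\sqrt N$ rate of the vocabulary step of Hoory et al. (2021) thus covers both choosing the phrases and learning their weights, with every repetition counted in the loss.

**Other losses.** The proofs use only that the token losses are convex, with gradients of norm at most 1. They apply unchanged to user-level private learning in which each user holds an arbitrary sequence of $N$ such losses, and adapts the released parameter along that sequence.

**Held-out text.** Lemma 1 also gives a guarantee on new examples. Here examples are independent of one another, while the tokens inside an example may be dependent in any way.

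**Theorem 2.** *Consider a log-linear family with $F=d$ features. Let $n\ge2$, $0<\epsilon\le1$, $0<\delta\le1/n^2$ and $1\le M\le N$. There is an $(\epsilon,\delta)$-DP algorithm that outputs an adaptive model $Q$ with segment length $M$ and has the following property. If $x^1,\dots,x^n,x$ are drawn independently from any distribution on examples, then*
$$\frac{\mathbb EL(Q;x)-\min_{\|u\|\le\sqrt d}\mathbb EL(p_u;x)}N=O\left(\sqrt{\log(2nM)}\left(\sqrt{\frac d{nM}}+\frac{d\sqrt{\log(1/\delta)}}{\epsilon n\sqrt M}\right)\right).$$

*Proof.* Let $\mathcal B$ be the Euclidean ball of radius $\sqrt d$. Take $R=2\sqrt d$ and $\zeta=\sqrt d/n$, which gives the same $C$ as before. Define
$$f_x(\theta)=\min_{u\in\mathcal B}\big(L(p_u;x)+bC\|\theta-u\|\big).$$
This function is convex, being a partial minimum of a jointly convex function, and it is $bC$-Lipschitz. For $\theta\in\mathcal B$, Lemma 1 and the choice $u=\theta$ give, respectively,
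$$L(Q_\theta;x)-b\zeta\le f_x(\theta)\le L(p_\theta;x).$$
Run the algorithm of Fact A.3 on $f_{x^1},\dots,f_{x^n}$ to obtain $\hat\theta\in\mathcal B$, and release $Q_{\hat\theta}$. Its expected excess loss on $x$ is at most
$$24\sqrt d\,bC\max\left(\frac1{\sqrt n},\frac{\sqrt{d\log(1/\delta)}}{\epsilon n}\right)+b\zeta .$$
Dividing by $N$ and using $b\le2N/M$ proves the claim. $\square$

For $M=N$ this is, up to logarithms, the rate that earlier user-level results obtain when all $nN$ items are independent.

## 4 Lower Bound Setup

The model $Q_\theta$ discards its update after every $M$ tokens, so one might hope to use the same memory more efficiently. We now build a corpus on which no method does substantially better. Each example repeats one passage many times. The passage is too long to keep in memory, and its topic is too rare to learn privately.

**Parameters.** Fix integers $d\ge N>1000$ and $n\ge1$, and a memory size $S\in\{1,2,\dots,\infty\}$. Let $0<\epsilon\le1$ and $0\le\delta\le(\epsilon/3N)^2$. Define
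$$P=\min(1000S,\,N-1),\qquad J=\Big\lfloor\frac{N-1}P\Big\rfloor,\qquad\gamma=\min\Big(\frac12\log\frac1\delta,\ \frac P{1000}\Big).$$
Here $P$ is the passage length and $J$ is the number of repetitions. Since $1\le\gamma\le P/1000$ and $P\le d$, the integers
$$k_0=\lfloor\gamma/\epsilon\rfloor,\qquad m_0=\big\lfloor\sqrt{P/(1000\gamma)}\big\rfloor,\qquad K_0=\lfloor d/P\rfloor$$
are positive. The corpus has $K$ topics, $m$ passages per topic and $k$ examples per passage, where
$$k=\min(k_0,n),\qquad m=\min(m_0,\lfloor n/k\rfloor),\qquad K=\min(K_0,\lfloor n/(km)\rfloor).$$
If any of these minima is attained by its second argument, then $Kkm\ge n/2$. Therefore
$$n\ge Kkm\ge\min\left(\frac n2,\ k_0m_0K_0\right)\ge\min\left(\frac n2,\ \frac d{8\epsilon}\sqrt{\frac\gamma{1000P}}\right).\tag{4}$$

**Model family.** The vocabulary consists of a blank $\bot$, the topics $a\in[K]$, and the triples $(a,j,y)\in[K]\times[P]\times\{\pm1\}$. It has at most $3d+1$ tokens.

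The base model $q$ starts with each topic with probability $km/n$, and with $\bot$ otherwise. Consider a position $2\le t\le JP+1$ whose previous token is $a$ or a triple beginning with $a$. There $q$ chooses uniformly between $(a,j,1)$ and $(a,j,-1)$, where $j=1+((t-2)\bmod P)$. In all other cases it outputs $\bot$.

There are $KP\le d$ features, indexed by pairs $(a,j)$. The token $(a,j,y)$ has value $y/2$ in coordinate $(a,j)$, and all other feature values are zero. This is a bigram family.

**Training data.** For $y\in\{\pm1\}^P$, let $x(a,y)$ consist of the token $a$, then $J$ copies of the passage $(a,1,y_1)\cdots(a,P,y_P)$, then blanks.

Independently for each topic, draw $z_a\sim\mathcal N(0,I_P)$ and set $\mu_{a,j}=\frac13\sin z_{a,j}$. Given $z_a$, draw $Y_{a,1},\dots,Y_{a,m}\in\{\pm1\}^P$ with all coordinates independent, where coordinate $j$ has mean $\mu_{a,j}$. The corpus contains $k$ copies of each $x(a,Y_{a,i})$, and its remaining examples are entirely blank. Without conditioning on $z_a$, each $Y_{a,i}$ is uniform on $\{\pm1\}^P$.

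**Baseline.** Let $u_{a,j}=\log\frac{1+\mu_{a,j}}{1-\mu_{a,j}}$. Then $|u_{a,j}|\le\log2$, so $u\in\Theta_d$. At the corresponding position, $p_u$ gives the token $(a,j,y)$ probability $(1+y\mu_{a,j})/2$.

By Pinsker's inequality, the entropy of a sign with mean $\mu$ is at most $\log2-\mu^2/2$. Also $\mathbb E\mu_{a,j}^2/2=(1-e^{-2})/36>0.024$. Hence the expected loss of $p_u$ on one copy of a passage is at most
$$P\log2-0.024P.\tag{5}$$

## 5 Results

Let $Q$ be the output of an $(\epsilon,\delta)$-DP algorithm on the random corpus of Section 4, and suppose that $Q$ always uses at most $S$ bits of memory. The model can predict a passage using what it learned in training, or using what it remembers from earlier copies in the same example. We bound these two sources in turn.

### 5.1 Limiting Information in the Weights

**Lemma 2.** *For every topic $a$ and every $i\le m$, we have $I(Y_{a,i};Q)\le0.004P$.*

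*Proof.* We drop the index $a$. There are finitely many corpora, so all conditional laws of $Q$ have densities with respect to one measure.

We first show that
$$I(Y_i;Q\mid z)\le3\gamma.\tag{6}$$
Condition on $z$, so that $Y_i$ is independent of all other passages. Let $f_y$ be the density of $Q$ given $Y_i=y$, and let $\bar f$ be its average over $Y_i$. We use the same symbols for the corresponding measures.

Changing $Y_i$ changes $k$ examples, and $k\epsilon\le\gamma$. By Fact A.2 and averaging, every event $E$ satisfies
$$f_y(E)\le e^\gamma\bar f(E)+\delta',\qquad\text{where }\ \delta'=ke^\gamma\delta\le\frac{\gamma\sqrt\delta}\epsilon\le\frac\gamma{3N}.$$
For $E=\{f_y>2e^\gamma\bar f\}$ we have $e^\gamma\bar f(E)\le f_y(E)/2$, and so $f_y(E)\le2\delta'$. Moreover $f_y\le3^P\bar f$, because every $y$ has conditional probability at least $3^{-P}$. Thus
$$\mathrm{KL}(f_y\,\|\,\bar f)\le\gamma+\log2+2\delta'P\log3\le3\gamma,$$
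which proves (6).

We next bound the information about $z$. Let $\psi_i=\nabla_z\log\Pr[Y_i\mid z]$. Its $j$-th coordinate is $Y_{ij}\cos z_j/(3+Y_{ij}\sin z_j)$. Given $z$, these coordinates are independent, have mean zero and lie in $[-\frac12,\frac12]$. Hoeffding's lemma gives
$$\log\mathbb E\big[e^{\langle\beta,\psi_i\rangle}\mid z\big]\le\|\beta\|^2/8\qquad\text{for all }\beta\in\mathbb R^P.$$
Put $\bar\psi_i=\mathbb E[\psi_i\mid z,Q]$. For fixed $z$ and $Q$, the variational inequality of Fact A.4 with $\beta=4\bar\psi_i$ yields
$$2\|\bar\psi_i\|^2\le\mathrm{KL}\big(\mathrm{law}(Y_i\mid z,Q)\,\|\,\mathrm{law}(Y_i\mid z)\big).$$
Taking expectations and using (6), we obtain $\mathbb E\|\bar\psi_i\|^2\le3\gamma/2$.

Let $f(\cdot\mid z)$ be the density of $Q$ given $z$. It is a finite mixture over the values of $Y_1,\dots,Y_m$, and only the mixture weights depend on $z$. Differentiating gives
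$$\nabla_z\log f(Q\mid z)=\sum_{i=1}^m\bar\psi_i.$$
For almost every $Q$, the posterior density of $z$ relative to its Gaussian prior is proportional to $f(Q\mid z)$, which is smooth, positive and periodic in $z$. Applying the Gaussian log-Sobolev inequality and averaging over $Q$,
$$I(z;Q)\le\frac12\,\mathbb E\Big\|\sum_i\bar\psi_i\Big\|^2\le\frac m2\sum_i\mathbb E\|\bar\psi_i\|^2\le\frac34m^2\gamma .$$

By the chain rule and the choice of $m_0$,
$$I(Y_i;Q)\le I(z;Q)+I(Y_i;Q\mid z)\le4m^2\gamma\le0.004P.\qquad\square$$

### 5.2 Limiting Information in the Context

**Lemma 3.** *The expected loss of $Q$ on each of the $J$ copies of the passage in $x(a,Y_{a,i})$ is at least $P\log2-0.005P$.*

*Proof.* Fix the topic $a$ and one of the $J$ copies. For $y\in\{\pm1\}^P$, let $\kappa_Q(y)$ be the probability that $Q$ gives to this copy in $x(a,y)$, conditioned on the text before it. We claim that
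$$\sum_y\kappa_Q(y)\le e^{0.001P}.$$

For the first copy, the preceding text does not depend on $y$, so the sum is at most 1.

A later copy exists only if $J\ge2$, in which case $P=1000S$. Group the vectors $y$ by the state of $Q$ at the start of the copy. Within a group, the values $\kappa_Q(y)$ are probabilities of distinct continuations from a single state, so they sum to at most 1. There are at most $2^S\le e^{0.001P}$ groups, which proves the claim.

Thus $e^{-0.001P}\kappa_Q$ is a sub-probability distribution determined by $Q$. By Gibbs' inequality,
$$\begin{aligned}\mathbb E[-\log\kappa_Q(Y_{a,i})]&\ge H(Y_{a,i}\mid Q)-0.001P\\&=P\log2-I(Y_{a,i};Q)-0.001P .\end{aligned}$$
Lemma 2 completes the proof. $\square$

**Theorem 3.** *There is an absolute constant $c>0$ for which the following holds. Let $d\ge N>1000$, $n\ge1$, $S\in\{1,2,\dots,\infty\}$, $0<\epsilon\le1$ and $0\le\delta\le(\epsilon/3N)^2$. There is a bigram family with at most $d$ features and $3d+1$ tokens such that, for every $(\epsilon,\delta)$-DP algorithm $\mathcal A$ whose output uses at most $S$ bits of memory, some corpus $D$ of $n$ examples has*
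$$\mathrm{Exc}(\mathcal A,D)\ge c\,N\min\left(n,\ \frac d\epsilon,\ \frac d\epsilon\sqrt{\frac{\log(1/\delta)}{\min(S,N)}}\right).$$

*Proof.* We compare $Q$ with the baseline $p_u$ on the random corpus.

At the first position, $p_u$ predicts exactly the empirical distribution of first tokens, so no model has a smaller total loss there. On later blanks, $p_u$ has zero loss.

The remaining tokens form $KkmJ$ copies of passages. By (5) and Lemma 3, the expected loss of $Q$ on each copy exceeds that of $p_u$ by at least $0.019P$. Since $JP\ge(N-1)/2\ge N/3$,
$$\mathbb E_D\,\mathrm{Exc}(\mathcal A,D)\ge0.006\,N\,Kkm .$$
From $P\le1000\min(S,N)$ we get
$$\frac\gamma P\ge\frac1{2000}\min\left(1,\frac{\log(1/\delta)}{\min(S,N)}\right).$$
Substituting into (4) proves the bound on average over $D$, and hence for some $D$. $\square$

We can now state the trade-off. Consider bigram families with at most $d$ features and $3d+1$ tokens. For a given restriction on the released model, the *optimal excess loss* is the supremum over these families of $\inf_{\mathcal A}\max_D\mathrm{Exc}(\mathcal A,D)$. The infimum is over $(\epsilon,\delta)$-DP algorithms whose outputs obey the restriction.

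**Corollary 1.** *Let $d\ge N>1000$, $2\le W\le N$, $0<\epsilon\le1$, $0<\delta\le(\epsilon/3N)^2$ and $n\ge d/(\epsilon\sqrt W)$. Up to factors polylogarithmic in $d$, $n$ and $1/\delta$, the optimal excess loss for models with window $W$ is*
$$\frac{dN}{\epsilon\sqrt W}.$$
*The same holds for models with $S\ge2\lceil\log_2(3d+1)\rceil$ bits of memory, with $W$ replaced throughout by $\min(S,N)$.*

*Proof.* Put $B=\lceil\log_2(3d+1)\rceil$. For window $W$, apply Theorem 1 with $M=W-1$ and Theorem 3 with $S=WB$. For $S$ bits, apply Theorem 1 with $M=\min(N,\lfloor S/B\rfloor-1)$, and apply Theorem 3 directly. In both cases the assumption on $n$ ensures that the first term of the minimum in Theorem 3 is large enough. $\square$

Table 1 summarizes the main cases. Its first row follows by taking $M=1$ and $S=B$, and its last row by taking $\delta=0$ and $S=\infty$.

| Released model | Privacy | Optimal excess loss |
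|---|---|---|
| A member of the bigram family | $(\epsilon,\delta)$ | $\tilde\Theta(dN/\epsilon)$ |
| Window of $W$ tokens | $(\epsilon,\delta)$ | $\tilde\Theta(dN/(\epsilon\sqrt W))$ |
| State of $S\le N$ bits | $(\epsilon,\delta)$ | $\tilde\Theta(dN/(\epsilon\sqrt S))$ |
| Unrestricted | $(\epsilon,\delta)$ | $\tilde\Theta(d\sqrt N/\epsilon)$ |
| Unrestricted | $(\epsilon,0)$ | $\Omega(dN/\epsilon)$ |

Table 1: The cost of privacy for $n\ge d/\epsilon$, with the other parameters as in Corollary 1 (except that $\delta=0$ in the last row).

The first row shows that no choice of optimizer, clipping rule or batch size obtains the $\sqrt N$ saving while releasing a member of the family. The last row shows that no amount of context obtains it when $\delta=0$.

## 6 Discussion and Future Work

We have determined, up to logarithmic factors, how the worst-case cost of privately training a log-linear language model depends on the context of the released model. The information that makes an example highly sensitive is information that repeats within it. A model with enough memory can recover that information while reading, so it need not be stored in the weights. For practice, this suggests choosing the clipping norm together with the context length, and computing training gradients with the in-context update switched on. Our bounds are asymptotic, and we have not tested this suggestion empirically.

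Two gaps remain in the log-linear setting. The logarithmic factors of the upper and lower bounds do not match, and our lower bound concerns only the loss on the training corpus.

The main open question is whether convexity is needed. Appendix B shows that every finite model class enjoys the $\sqrt N$ saving on well-specified data, if privacy is measured by average mutual information. We have not been able to prove this under differential privacy. Such a result would cover learned tokenizers and deep networks.

## A Standard facts used in the proofs

**Fact A.1** (Gaussian composition; Bun and Steinke, 2016). Consider $T$ adaptively chosen vector queries, each of $\ell_2$-sensitivity at most $\Delta$, answered with independent noise $\mathcal N(0,\tau^2I)$. Put $\rho=T\Delta^2/(2\tau^2)$. The answers are jointly $(\rho+2\sqrt{\rho\log(1/\delta)},\,\delta)$-DP for every $\delta\in(0,1)$.

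**Fact A.2** (Group privacy; Dwork and Roth, 2014). On corpora that differ in $k$ examples, an $(\epsilon,\delta)$-DP algorithm satisfies the inequality of Definition 1 with parameters $(k\epsilon,\,ke^{k\epsilon}\delta)$.

**Fact A.3** (Bassily et al., 2019, Section 4). Let $\mathcal B\subset\mathbb R^d$ be compact and convex with radius $A$. Suppose we are given $n$ independent samples from a distribution over convex $G$-Lipschitz losses. For $0<\epsilon\le1$ and $0<\delta\le1/n^2$, an $(\epsilon,\delta)$-DP algorithm outputs a point of $\mathcal B$ whose expected population loss exceeds the minimum over $\mathcal B$ by at most
$$24AG\max\left(\frac1{\sqrt n},\frac{\sqrt{d\log(1/\delta)}}{\epsilon n}\right).$$

**Fact A.4** (see Boucheron et al., 2013).

- *Hoeffding's lemma.* If $X$ lies in an interval of length $a$, then $\log\mathbb Ee^X\le\mathbb EX+a^2/8$.
- *Variational inequality.* For distributions $\nu,\nu'$ and bounded $f$, we have $\mathbb E_\nu f\le\mathrm{KL}(\nu\|\nu')+\log\mathbb E_{\nu'}e^f$.
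- *Gaussian log-Sobolev inequality* (Gross, 1975). If $\nu$ has a smooth positive density $f$ relative to $\mathcal N(0,I)$, then $\mathrm{KL}(\nu\|\mathcal N(0,I))\le\frac12\mathbb E_\nu\|\nabla\log f\|^2$.

## B An average-case guarantee for arbitrary model classes

Let $\mathcal H$ be any finite set of language models on $\Sigma^N$, with $\log|\mathcal H|\le d$ and $|\Sigma|\ge3$. An example is the set of all transformers of a given size and precision. Suppose that $h$ is drawn from a known prior on $\mathcal H$, and that $x^1,x^2,\dots$ are drawn independently from $h$. The corpus is $D=(x^1,\dots,x^n)$, and $D_{-i}$ denotes $D$ without $x^i$. Write $\nu(\cdot\mid Z)$ for the posterior predictive distribution of a new example, given a list $Z$ of examples.

We bound the mutual information between the output and each example. This is close to the on-average privacy of Wang et al. (2016), and it does not imply differential privacy. The algorithm uses synthetic data in the manner of Rubin (1993), and it need not be efficient. Its analysis is a telescoping argument of the kind used by Raghavendra and Tan (2012).

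Given $0<\alpha\le1/2$, set $s=\lfloor d/(\alpha N)\rfloor$ and $u=\lceil\alpha n/\log|\Sigma|\rceil$, and proceed as follows:

1. Draw $k$ uniformly from $\{n-u+1,\dots,n\}$.
2. Draw $h'$ from the posterior given $x^1,\dots,x^k$, and draw a list $Z$ of $s$ independent examples from $h'$.
3. Release the equal mixture $Q$ of $\nu(\cdot\mid Z)$ and the uniform distribution on $\Sigma^N$.

**Theorem 4.** *In the above setting, let $\epsilon>0$ and $n\ge d\sqrt{2\log|\Sigma|}/(\epsilon\alpha\sqrt N)$. Then $I(Q;x^i\mid h,D_{-i})\le\epsilon^2$ for every $i$, and*
$$\frac1{nN}\,\mathbb E\sum_{i=1}^n\big(L(Q;x^i)-L(h;x^i)\big)\le2\alpha+\frac{\log2}N .$$

*Proof.* Define
$$g(j)=H(x^{j+1}\mid x^1,\dots,x^j)-H(x^1\mid h)=I(h;x^{j+1}\mid x^1,\dots,x^j).$$
By exchangeability, $g$ is non-increasing. By the chain rule, $\sum_{j\ge0}g(j)\le H(h)\le d$. Hence $0\le g(j)\le d/(j+1)$. Also, for fixed $k$, the list $(x^1,\dots,x^k,Z)$ has the same law as $(x^1,\dots,x^{k+s})$.

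For $i\le k$ it follows that
$$\mathbb E[-\log\nu(x^i\mid Z)]=H(x^1\mid h)+g(s)\le\mathbb EL(h;x^i)+\alpha N .$$
Mixing with the uniform distribution adds at most $\log2$. There are at most $u-1\le\alpha n/\log|\Sigma|$ other examples, and each has loss at most $N\log|\Sigma|+\log2$. Summing proves the loss bound.

For the information bound, fix $k$. If $i>k$, the information is zero. If $i\le k$, compare the law of $Z$ given $x^1,\dots,x^k$ with its law given the same examples without $x^i$. The latter does not depend on $x^i$, so the expected divergence between them bounds $I(Z;x^i\mid h,D_{-i})$. By exchangeability and the chain rule, this expected divergence equals
$$I(x^{k+1},\dots,x^{k+s};\,x^k\mid x^1,\dots,x^{k-1})=\sum_{j=0}^{s-1}\big(g(k-1+j)-g(k+j)\big).$$
The index $k$ is independent of $(h,D)$, and $Q$ is a function of $Z$. Averaging over $k$ makes the sum telescope. Since $n-u+1\ge n/2$,
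$$I(Q;x^i\mid h,D_{-i})\le\frac{s\,g(n-u)}u\le\frac{sd}{u(n-u+1)}\le\frac{2d^2\log|\Sigma|}{\alpha^2Nn^2}\le\epsilon^2.\qquad\square$$
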